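\documentclass[11pt]{amsart}
\usepackage{a4wide,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ran}{\operatorname{Ran}}

\title[QND: saturation of the quantum Cram\'er--Rao bound]{Quantum Non Demolition Measurements:\\ the number of trajectories needed to saturate the quantum Cram\'er--Rao bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
After $n$ Quantum Non Demolition interactions, a system and its probes can carry a quantum Fisher information of order $n^2$. We determine how many identical trajectories are needed to exploit it when all joint measurements are allowed. We consider analytic, identifiable and non degenerate models with $d$ pointer states and $D$ parameters, and at most polynomially many trajectories. We prove that the local minimax quadratic risk cannot saturate the quantum Cram\'er--Rao bound with fewer than order $n^{D/(d-1)}\ln n$ trajectories, and we construct models for which this order suffices. Above an explicit scale, the risk is equivalent to the Cram\'er--Rao term plus a theta series over a lattice, so the threshold depends on Diophantine properties of the interaction.
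\end{abstract}
\maketitle

\section{Introduction}

In a Quantum Non Demolition (QND) experiment, a stream of probes interacts with a system while leaving each of $d$ orthogonal pointer states unchanged. The photon counting experiment \cite{guerlin} is the standard example. Suppose that the interaction depends on an unknown $\theta\in\mathbb R^D$ and that $n$ probes are read in a fixed basis. Under identifiability and regularity assumptions, Benoist, Gamboa and Pellegrini \cite{BGP} proved that the maximum likelihood estimator has an error of order $n^{-1/2}$ and saturates the Cram\'er--Rao bound of this record. A single trajectory is enough.

The record is only part of what the experiment produces. If the system starts in a superposition of pointer states, the branches acquire relative phases of order $n$. The quantum Fisher information of system and probes is then typically of order $n^2$. It is natural to ask whether the optimality result of \cite{BGP} extends to this much smaller Cram\'er--Rao bound and, if one trajectory no longer suffices, how many are needed.

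In this paper we answer this question for analytic, identifiable and non degenerate models. We take $m$ identically prepared trajectories of length $n$, with $m$ at most polynomial in $n$. We allow any joint measurement at the end and study the local minimax quadratic risk. Let $\kappa=D/(d-1)$. Our results are the following.
\begin{itemize}
\item No such model saturates the quantum Cram\'er--Rao bound with $m=o(n^\kappa\ln n)$. For all $1\le D\le d-1$, some models saturate it with $m=O(n^\kappa\ln n)$ (Theorem \ref{thm:exponent}).
\item For almost every value of the rates at which the branches acquire their phases, the transition is abrupt. If $m\to\infty$ and $m\le n^{\kappa-\epsilon}$, no measurement asymptotically beats the bound of order $1/(mn)$ that holds when the coherences between pointer states are erased. If $m\ge n^{\kappa+\epsilon}$, the bound of order $1/(mn^2)$ is saturated (Theorem \ref{thm:exponent}).
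\item Each model determines a quadratic form on $\mathbb Z^{d-1}$, with minimum $\lambda_n$. When $m\lambda_n\to\infty$ we find an equivalent of the risk (Theorem \ref{thm:risk}). The threshold is always of order $\lambda_n^{-1}\ln n$, and it is sharp, with constant one, whenever $\ln\lambda_n/\ln n$ converges (Theorem \ref{thm:threshold}).
\end{itemize}
The measurements we construct are collective, and we make no claim about their practical implementation. Our lower bounds do not cover protocols that control the system during a run or vary the length of the runs, as in \cite{higgins}.

The asymptotic theory of quantum Markov chains developed in \cite{guta,GK,GKG} concerns irreducible dynamics, and so excludes QND models. Gu\c t\u a \cite{guta} found a quadratic Fisher information in a non ergodic example and asked whether it is asymptotically achievable. Macieszczak, Gu\c t\u a, Lesanovsky and Garrahan \cite{MGLG} showed that quadratic growth appears when dynamical phases coexist, and left its systematic exploitation open. The possible failure of the quantum Cram\'er--Rao bound for few repetitions is known from Bayesian bounds \cite{tsang,LT,RKD}, while the frequentist hierarchy of \cite{GS} reduces to that bound for pure states. The closest quantitative statement we know is due to Hradil and \v Reh\'a\v cek \cite{HR}. For a classical density with one fringe frequency, they argue that the sample size must exceed the square of the number of fringes. This corresponds here to $m\gtrsim n$, which is the case $d=2$ without its logarithm.

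The mechanism is familiar in signal processing. There, the risk is commonly approximated by a local term plus a sum over side lobes \cite{athley}, phase ambiguities are encoded in a lattice \cite{HB}, and curves winding on tori serve as analog codes \cite{VC}. To our knowledge, the matching bounds over all quantum measurements and the thresholds obtained here are new.

\smallskip
Section \ref{sec:model} introduces the model and its lattice. Section \ref{sec:local} describes the local structure of the model. Section \ref{sec:minimax} contains the lower bounds, an optimal estimator and the threshold. In Section \ref{sec:appl} we compute the critical exponent and return to the toy model of \cite{BGP}.

\section{The QND model and its lattice}\label{sec:model}

Let $(e_\alpha)_{\alpha\le d}$ be the pointer basis of $\mathbb C^d$, and let $\Theta\subset\mathbb R^D$ be compact and convex with non empty interior. Each probe is prepared in a unit vector $\psi$ of a finite dimensional space, and interacts with the system through the unitary $\sum_\alpha|e_\alpha\rangle\langle e_\alpha|\otimes U_\alpha(\theta)$. The system starts in the known state $\sum_\alpha\sqrt{q(\alpha)}\,e_\alpha$, where all $q(\alpha)>0$. With $\psi_\alpha(\theta)=U_\alpha(\theta)\psi$, the states of one trajectory and of $m$ trajectories are
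$$\Psi_\theta=\sum_{\alpha=1}^d\sqrt{q(\alpha)}\,e_\alpha\otimes\psi_\alpha(\theta)^{\otimes n},\qquad \Phi_\theta=\Psi_\theta^{\otimes m}.$$

Inner products are linear on the right. We write $\mathbb E_q$, $\Var_q$ and $\Cov_q$ for moments with respect to $\alpha\sim q$. Define the vectors $a_\alpha\in\mathbb R^D$ and the real matrices $V_\alpha$ (symmetric) and $\Omega_\alpha$ (antisymmetric) by
$$a_\alpha=-i\langle\psi_\alpha,\nabla\psi_\alpha\rangle,\qquad V_\alpha+i\Omega_\alpha=\big(\langle\partial_j\psi_\alpha,\partial_k\psi_\alpha\rangle\big)_{jk}-a_\alpha a_\alpha^{\mathsf T},$$
and set
$$V=\mathbb E_qV_\alpha,\qquad\Omega=\mathbb E_q\Omega_\alpha,\qquad W=\Cov_q(a_\alpha),\qquad M=W+V/n.$$
Differentiating $\Psi_\theta$ shows that its quantum Fisher information is $4n^2M$. If the coherences between the $e_\alpha$ are erased, which does not affect the state of the probes, the information drops to $4nV$.

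The following assumptions are in force throughout.

\medskip
\noindent\textbf{Assumption A:} Each $\psi_\alpha$ is real analytic in a neighborhood of $\Theta$.

\noindent\textbf{Assumption I:} For $\theta\ne\theta'$ in $\Theta$, there is $\alpha$ such that $|\langle\psi_\alpha(\theta),\psi_\alpha(\theta')\rangle|<1$.

\noindent\textbf{Assumption ND:} The matrices $V$ and $W$ are positive definite on $\Theta$.

\medskip
\noindent\textbf{Remark:} Assumption \textbf{I} is weaker than the identifiability assumption of \cite{BGP}. The condition $W>0$ says that the information is quadratic in every direction. It forces $D\le d-1$.

\medskip
Put $r=d-1$, $\kappa=D/r$ and $\ell=\ln n$. All limits are taken as $n\to\infty$, \emph{with $m=m(n)\geq1$ and $\ln m=O(\ell)$}. The letters $c,C$ denote positive constants independent of $m$ and $n$, and $\asymp$ means equality up to such constants.

Identify $\mathbb R^r$ with $\{y\in\mathbb R^d:y_d=0\}$, on which $\Var_q$ is positive definite. Define $A:\mathbb R^D\to\mathbb R^r$ by $(At)_\alpha=(a_\alpha-a_d)\cdot t$. This map is injective since $W>0$. To first order, a shift of $\theta$ by $t/n$ changes the relative phases of the branches by $At$. Such a shift is hard to detect when $At$ is close to $2\pi\mathbb Z^r$, which motivates the next definition.

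\begin{definition}
Fix a base point $\theta_0\in\Theta$, at which all matrices are evaluated. For $y\in\mathbb R^r$ and $t\in\mathbb R^D$, let
$$E(y,t)=\Var_q(At-2\pi y)+\frac{t\cdot Vt}{n},\qquad Q(y)=\min_tE(y,t),$$
$$\lambda_n=\min_{k\in\mathbb Z^r\setminus\{0\}}Q(k),\qquad\Lambda_n=\sup_{y\in\Ran A}\ \min_{k\in\mathbb Z^r}Q(k-y).$$
\end{definition}

The minimum over $t$ is attained at $t_y=2\pi M^{-1}\Cov_q(a_\alpha,y_\alpha)$, which is linear in $y$, and
\begin{equation}\label{eq:square}
E(y,t)=Q(y)+(t-t_y)\cdot M(t-t_y).
\end{equation}

An estimator $\hat\theta$ is a positive operator valued measure (POVM) on the space of $\Phi_\theta$. Since projecting on $\Theta$ reduces the error, we take its values in $\Theta$. Fix $\theta^*$ in the interior of $\Theta$. Unless stated otherwise, it is the base point. We compare the local minimax risk
$$\mathsf R_{m,n}=\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\ |\theta-\theta^*|\le\ell/\sqrt{mn}}\mathbb E_\theta|\hat\theta-\theta|^2$$
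with the quantum Cram\'er--Rao bound and with a theta series,
$$\mathsf C_{m,n}=\frac{\tr M^{-1}}{4mn^2},\qquad\mathsf T_{m,n}=\frac1{4n^2}\sum_{k\in\mathbb Z^r}|t_k|^2e^{-mQ(k)}.$$
Up to a logarithm, the radius of the neighborhood is the usual statistical error for $mn$ probes. Our lower bounds hold a fortiori on larger neighborhoods, and our estimator will not depend on $\theta^*$. Note that $\mathsf R_{m,n}$ is non increasing in $m$.

\begin{lemma}\label{lem:lattice}
The following hold uniformly in the base point.
\begin{enumerate}
\item $Q(y)\asymp\operatorname{dist}(y,\Ran A)^2+|y|^2/n$. Moreover $c/n\le\lambda_n\le Cn^{-\kappa}$ and $\Lambda_n\le Cn^{-D}\lambda_n^{1-r}$.
\item $|t|^2\le CnE(y,t)$. If $k\in\mathbb Z^r\setminus\{0\}$ and $Q(k)\le c$, then $|t_k|\asymp|k|\ge1$.
\item If $m\lambda_n\ge1$, then
$$\sum_{k\ne0}e^{-mQ(k)/2}\le Ce^{-m\lambda_n/2},\qquad\frac{\mathsf T_{m,n}}{\mathsf C_{m,n}}\le Cn\,m\lambda_ne^{-m\lambda_n},$$
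and the terms with $mQ(k)>4\ell$ contribute $o(\mathsf C_{m,n})$ to $\mathsf T_{m,n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $E(y,t)\asymp|At-2\pi y|^2+|At|^2/n$. Minimizing over $t$ gives the estimate for $Q$, hence $\lambda_n\ge c/n$ and $\det Q\asymp n^{-D}$. By Minkowski's second theorem, the product of the $r$ successive minima of the form $Q$ is of order $\det Q$. The first minimum is $\lambda_n$. Rounding the coordinates of $y$ in a family of vectors attaining the minima shows that $\Lambda_n$ is at most $C$ times the last one. This proves (1).

Item (2) follows from $V>0$ and $|At_k-2\pi k|^2\le CQ(k)$.

For (3), a packing argument gives
\begin{equation}\label{eq:count}
\#\{k:Q(k)\le u\lambda_n\}\le(1+2\sqrt u)^r.
\end{equation}
Summing over the shells $j\lambda_n\le Q(k)<(j+1)\lambda_n$, and using $|t_k|^2\le CnQ(k)$, gives the two inequalities. If $mQ(k)>4\ell$, then $m|t_k|^2e^{-mQ(k)}\le C\ell n^{-1}e^{-mQ(k)/2}$, which gives the last claim.
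\end{proof}

In particular, $m\lambda_n\ge1$ implies $m\ge cn^\kappa$.

\section{Local asymptotic structure}\label{sec:local}

Near a base point $\theta_0$, the model resembles a family of Gaussian models indexed by $\mathbb Z^r$. For $z=(k,x)$ in the group $Z=\mathbb Z^r\times\mathbb R^D$, set
$$t(z)=t_k+(mM)^{-1/2}x,\qquad\theta(z)=\theta_0+\frac{t(z)}n,\qquad\|z\|^2=mQ(k)+|x|^2.$$
The map $z\mapsto t(z)$ is additive, and $\|z\|^2=mE(k,t(z))$ by \eqref{eq:square}. Hence
\begin{equation}\label{eq:window}
|\theta(z)-\theta_0|\le C\|z\|/\sqrt{mn}.
\end{equation}
For $z'=(k',x')$, define the antisymmetric form $\omega(z,z')=\omega(k,k')=\frac mn\,t_k\cdot\Omega t_{k'}$.

\begin{lemma}\label{lem:overlap}
Let $\mu=\min(m,n)$ be large enough and $L=\mu^{1/12}$. For $mQ(k)\le L^2$ and $|x|\le L$, there are vectors $\Phi_z$, equal to $\Phi_{\theta(z)}$ up to a phase and $C\sqrt m$-Lipschitz in $x$, such that
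$$\langle\Phi_z,\Phi_{z'}\rangle=\exp\Big(-\tfrac12\|z-z'\|^2+i\omega(z,z')+H_{kk'}(x,x')\Big).$$
The function $H_{kk'}$ extends holomorphically to complex $x,x'$ with $|x|,|x'|\le L$. On that set $|H_{kk'}|\le C\mu^{-1/4}$, uniformly in $k$, $k'$ and $\theta_0$.
\end{lemma}
\begin{proof}
For small $h$, write $\psi_\alpha(\theta_0+h)=e^{i\varphi_\alpha(h)}\tilde\psi_\alpha(h)$, where $\langle\psi_\alpha(\theta_0),\tilde\psi_\alpha(h)\rangle>0$ and $\varphi_\alpha(0)=0$. Let $f_\alpha(h,h')=\ln\langle\tilde\psi_\alpha(h),\tilde\psi_\alpha(h')\rangle$. By Assumption \textbf{A} and compactness, $\varphi_\alpha$ and $f_\alpha$ extend holomorphically to a complex neighborhood of $0$ independent of $\theta_0$. On it, $\varphi_\alpha(h)=a_\alpha\cdot h+O(|h|^2)$ and
$$f_\alpha(h,h')=-\tfrac12(h'-h)\cdot V_\alpha(h'-h)+ih\cdot\Omega_\alpha h'+O(|h|^3+|h'|^3).$$

Put $\beta_\alpha(z)=n\varphi_\alpha(t(z)/n)-2\pi k_\alpha$ and $\Phi_z=e^{-im\mathbb E_q\beta(z)}\Phi_{\theta(z)}$. Both factors are $Cmn$-Lipschitz in $\theta(z)$, which gives the Lipschitz bound in $x$. With $t=t(z)$, $t'=t(z')$ and $\delta=\beta(z')-\beta(z)$, we have
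$$\langle\Phi_z,\Phi_{z'}\rangle=(\mathbb E_qe^{\zeta})^m,\qquad\zeta_\alpha=i(\delta_\alpha-\mathbb E_q\delta)+nf_\alpha(t/n,t'/n).$$

Now let $x,x'$ be complex, and extend all quadratic forms, including $\Var_q$, as polynomials. We have $|t|,|t'|\le CL\sqrt{n/m}$. Therefore
$$\delta_\alpha=a_\alpha\cdot(t'-t)-2\pi(k'_\alpha-k_\alpha)+O(L^2/m),\qquad nf_\alpha(t/n,t'/n)=O(L^2/m).$$
Since $Q(k'-k)\le4L^2/m$ and $|t'-t-t_{k'-k}|\le CL/\sqrt m$, it follows that $\zeta_\alpha=O(L/\sqrt m)$. The expansion $\ln\mathbb E_qe^\zeta=\mathbb E_q\zeta+\frac12\Var_q\zeta+O(\max_\alpha|\zeta_\alpha|^3)$ then gives
$$m\ln\mathbb E_qe^\zeta=-\frac m2E(k'-k,t'-t)+i\frac mn\,t\cdot\Omega t'+O\Big(\frac{L^3}{\sqrt m}\Big).$$
The first term is $-\frac12\|z-z'\|^2$, and the second is $i\omega(z,z')+O(L^2/\sqrt n)$.
\end{proof}

Conversely, every state close to $\Psi_{\theta_0}$ is described by these coordinates.

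\begin{lemma}\label{lem:converse}
Let $\theta_0,\theta\in\Theta$ and $\eta=1-|\langle\Psi_{\theta_0},\Psi_\theta\rangle|$. If $\eta\le c$, then $\theta=\theta(z)$ for some $z\in Z$ with $\|z\|^2\le Cm\eta$.
\end{lemma}
\begin{proof}
Let $u_\alpha=\langle\psi_\alpha(\theta_0),\psi_\alpha(\theta)\rangle$, and let $\gamma$ be the argument of $\mathbb E_qu^n$. The terms of $\mathbb E_q(1-\operatorname{Re}e^{-i\gamma}u^n)=\eta$ are non negative. Hence $1-|u_\alpha|^n\le C\eta$ and $|u_\alpha^n-e^{i\gamma}|^2\le C\eta$.

Put $h=\theta-\theta_0$ and $t=nh$. The function $\mathbb E_q(1-|u|^2)$ equals $h\cdot Vh+O(|h|^3)$, and it is positive for $h\ne0$ by Assumption \textbf{I}. By compactness it is at least $c|h|^2$. Since $n(1-|u_\alpha|^2)\le-\ln|u_\alpha|^{2n}\le C\eta$, we obtain $|t|^2/n\le C\eta$.

The argument of $u_\alpha^n$ is thus $a_\alpha\cdot t+O(\eta)$ modulo $2\pi$. So there are integers $k_\alpha$ with $a_\alpha\cdot t-\gamma-2\pi k_\alpha=O(\sqrt\eta)$. After subtracting $k_d$ from each of them, we get $k\in\mathbb Z^r$ with $E(k,t)\le C\eta$.
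\end{proof}

\section{Minimax estimation}\label{sec:minimax}

\subsection{Lower bounds}

If a POVM has a bounded real outcome $\hat s$ and first moment operator $X$, then
\begin{equation}\label{eq:moment}
\mathbb E_\theta(\hat s-s)^2\ge\|(X-s)\Phi_\theta\|^2\qquad\text{for all }s\in\mathbb R,
\end{equation}
because the second moment operator dominates $X^2$. A pigeonhole argument already produces the exponent $\kappa$.

\begin{proposition}\label{prop:pigeon}
For large $n$ and all $m\ge1$, we have $\mathsf R_{m,n}\ge c\,n\,m^{-1/\kappa}\,\mathsf C_{m,n}$.
\end{proposition}
\begin{proof}
Let $\gamma$ be a small constant. On the ball $|\theta-\theta^*|\le\gamma/\sqrt{mn}$ we have $|\langle\psi_\alpha(\theta^*),\psi_\alpha(\theta)\rangle|^n\ge1-C\gamma^2/m$. Up to a phase, $\Psi_\theta$ is therefore within $C\gamma/\sqrt m$ of a vector
$$\sum_\alpha\sqrt{q(\alpha)}\,e^{i\phi_\alpha}e_\alpha\otimes\psi_\alpha(\theta^*)^{\otimes n},\qquad\phi_d=0.$$
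Divide the torus of the phases $\phi$ into $N\le(C\sqrt m/\gamma)^r$ cubes of side at most $\gamma/\sqrt m$. The ball contains $N+1$ points at mutual distance at least $c\gamma N^{-1/D}/\sqrt{mn}$. Two of them, $\theta$ and $\theta'$, correspond to the same cube. For $\gamma$ small, $|\langle\Phi_\theta,\Phi_{\theta'}\rangle|\ge(1-C\gamma^2/m)^m\ge1/2$.

Let $v$ be the unit vector along $\theta-\theta'$, and let $X$ be the first moment operator of $v\cdot\hat\theta$. Then
$$|\theta-\theta'|\,\langle\Phi_\theta,\Phi_{\theta'}\rangle=\langle\Phi_\theta,(X-v\cdot\theta')\Phi_{\theta'}\rangle-\langle(X-v\cdot\theta)\Phi_\theta,\Phi_{\theta'}\rangle.$$
By \eqref{eq:moment}, $\mathsf R_{m,n}\ge|\theta-\theta'|^2/16\ge c\,m^{-1/\kappa}/(mn)$.
\end{proof}

For sharp constants we use a Bayesian inequality with several test shifts, in the spirit of the quantum Weiss--Weinstein bounds of \cite{LT}. Assume that $m\to\infty$, and take $\theta_0=\theta^*$. Equip $Z$ with the product of the counting and Lebesgue measures. Let $L'=\min(\ell^{3/4},\mu^{1/13})$, and let $w(z)$ be proportional to $(L'-\|z\|)_+$, with $\int w^2=1$. For an estimator $\hat\theta$ and a unit vector $v$, put
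$$\tau(z)=v\cdot t(z),\qquad\mathsf B_v=n^2\int w(z)^2\,\mathbb E_{\theta(z)}\big(v\cdot(\hat\theta-\theta(z))\big)^2\,dz.$$
By \eqref{eq:window}, this prior is supported in the neighborhood that defines $\mathsf R_{m,n}$ when $n$ is large. Lower bounds on $\mathsf B_v$ that are valid for all estimators can therefore be summed over an orthonormal basis to bound $n^2\mathsf R_{m,n}$.

\begin{lemma}\label{lem:shift}
Let $J=-J$ be a finite subset of $Z$ with $\max_{j\in J}\|j\|=o(L')$. Let $\nu_j=\nu_{-j}>0$ and $s_j=\nu_j\tau(j)e^{-\|j\|^2/2}$. Then
$$4\,\mathsf B_v\sum_{j,j'\in J}s_js_{j'}\,e^{-\frac12\|j-j'\|^2+i\omega(j,j')}\,(1+o(1))\ \ge\ (1-o(1))\Big(\sum_{j\in J}\nu_j\tau(j)^2e^{-\|j\|^2}\Big)^2.$$
The errors are uniform in $j,j'$ and do not depend on the estimator. The double sum, with its errors, is real and non negative.
\end{lemma}
\begin{proof}
The ball of radius $2L'$ in $Z$ is covered by $9^{r+D}$ translates of the ball of radius $L'/2$. Since $(L'-\|z\|)_+$ is $1$-Lipschitz and is at least $L'/2$ on the smaller ball, we get $\|w(\cdot+j)-w\|_2\le C\|j\|/L'$. Thus
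\begin{equation}\label{eq:folner}
\int w(z+j)w(z+j')\,dz=1+o(1)\qquad\text{for }j,j'\in J\cup\{0\}.
\end{equation}

Let $X$ be the first moment operator of $nv\cdot(\hat\theta-\theta^*)$, and let $\rho_z$ be the projector on $\Phi_z$. Put
$$\eta_z=\sum_{j\in J}\nu_j\tau(j)w(z+j)\,\rho_{z+j}\Phi_z.$$
Only points of norm at most $2L'\le L$ occur, so Lemma \ref{lem:overlap} applies. The real part of $\int\langle\eta_z,(X-\tau(z))\Phi_z\rangle w(z)\,dz$ equals
$$\sum_j\nu_j\tau(j)\int w(z)w(z+j)\Big(\operatorname{Re}\tr(\rho_z\rho_{z+j}X)-\tau(z)\tr(\rho_z\rho_{z+j})\Big)dz.$$
Average this expression with its image under the change of variables $(z,j)\mapsto(z+j,-j)$. The terms containing $X$ cancel, and there remains
$$\frac12\sum_j\nu_j\tau(j)^2\int w(z)w(z+j)\tr(\rho_z\rho_{z+j})\,dz=\frac{1+o(1)}2\sum_j\nu_j\tau(j)^2e^{-\|j\|^2}.$$
By Cauchy--Schwarz and \eqref{eq:moment}, the square of this quantity is at most $\mathsf B_v\int\|\eta_z\|^2dz$. Finally, Lemma \ref{lem:overlap} and the antisymmetry of $\omega$ give
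$$\tr(\rho_z\rho_{z+j}\rho_{z+j'})=(1+o(1))\,e^{-\frac12(\|j\|^2+\|j'\|^2+\|j-j'\|^2)+i\omega(j,j')}.$$
Together with \eqref{eq:folner}, this shows that $\int\|\eta_z\|^2dz$ is the double sum in the statement.
\end{proof}

\begin{proposition}\label{prop:lower}
\leavevmode
\begin{enumerate}
\item If $m\to\infty$ and $m\Lambda_n\to0$, then $\mathsf R_{m,n}\ge(1-o(1))\tr V^{-1}/(4mn)$.
\item If $m\lambda_n\to\infty$, then $\mathsf R_{m,n}\ge(1-o(1))(\mathsf C_{m,n}+\mathsf T_{m,n})$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $\epsilon>0$ and a unit vector $v$.

(1) Let $t^\circ=\epsilon\sqrt{n/m}\;V^{-1}v/\sqrt{v\cdot V^{-1}v}$ and $y=At^\circ/(2\pi)$, so that $mE(y,t^\circ)=\epsilon^2$. Choose $k\in\mathbb Z^r$ with $Q(k-y)\le\Lambda_n$, and let $j=(k,x)$ be such that $t(j)=t^\circ+t_{k-y}$. Since $\sqrt{mE}$ is a norm, $\|j\|\to\epsilon$. Since $|t_{k-y}|^2\le Cn\Lambda_n=o(n/m)$, we also have $\tau(j)^2\sim\epsilon^2(n/m)\,v\cdot V^{-1}v$. Lemma \ref{lem:shift} with $J=\{\pm j\}$ and $\nu=1$ gives
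$$\mathsf B_v\ge(1-o(1))\frac{\tau(j)^2}{4\sinh\epsilon^2}.$$
Sum over a basis and let $\epsilon\to0$.

(2) Here $\mu\ge cn^\kappa$, so $L'=\ell^{3/4}$ for large $n$. Let $\sigma^2=v\cdot(mM)^{-1}v$ and $j_0=(0,\epsilon(mM)^{-1/2}v/\sigma)$. Then $\|j_0\|=\epsilon$ and $\tau(j_0)=\epsilon\sigma$. Let
$$J'=\{(k,0):0<mQ(k)\le4\ell\},\qquad J=J'\cup\{\pm j_0\}.$$
Take $\nu=1$ on $J'$ and $\nu_{\pm j_0}=1/(2\epsilon^2)$, and put $S=\sum_{j\in J'}s_j^2$. The sum on the right in Lemma \ref{lem:shift} is $e^{-\epsilon^2}\sigma^2+S$.

In the double sum, the pairs from $\{\pm j_0\}$ contribute
$$\sigma^2e^{-\epsilon^2}\frac{1-e^{-2\epsilon^2}}{2\epsilon^2}+o(\sigma^2)\le(1+o(1))\sigma^2.$$
The pairs from $J'$ contribute $(1+o(1))S$, because $2|s_js_{j'}|\le s_j^2+s_{j'}^2$ and $\sum_{k\ne0}e^{-mQ(k)/2}\to0$. By Cauchy--Schwarz, the mixed pairs contribute at most
$$C\epsilon^{-1}\sigma\sqrt S\,\Big(\sum_{k\ne0}e^{-mQ(k)}\Big)^{1/2}=o(\sigma^2+S).$$
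Hence $4\mathsf B_v\ge(e^{-2\epsilon^2}-o(1))(\sigma^2+S)$. Sum over a basis, restore the terms with $mQ(k)>4\ell$ by Lemma \ref{lem:lattice}(3), and let $\epsilon\to0$.
\end{proof}

\subsection{An optimal estimator}

We now show that the second bound is exact. The estimator combines a preliminary localization, as in \cite{GM}, with a version of the square root measurement \cite{HW}. The comparison of pure state models through their inner products follows an idea used in \cite{GK}.

\begin{thm}[Exact risk]\label{thm:risk}
Assume \textbf{A}, \textbf{I}, \textbf{ND} and $\ln m=O(\ln n)$. If $m\lambda_n\to\infty$, then
$$\mathsf R_{m,n}\sim\frac{\tr M^{-1}}{4mn^2}+\frac1{4n^2}\sum_{k\in\mathbb Z^r}|t_k|^2e^{-mQ(k)}.$$
This risk is asymptotically attained by estimators that do not depend on $\theta^*$.
\end{thm}
\begin{proof}
By Proposition \ref{prop:lower}, only the upper bound remains. Recall that $\mu\ge cn^\kappa$. All estimates below are uniform over true values with $|\theta-\theta^*|\le\ell/\sqrt{mn}$.

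\smallskip
\emph{Step 1: localization.} We use the following theorem of Huang, Kueng and Preskill \cite{HKP}. Let $O_1,\dots,O_N$ be self adjoint operators on a finite dimensional space, with $\tr O_i^2\le1$. From $C\epsilon^{-2}\ln(2N/\delta)$ copies of a state, one can estimate all their expectations within $\epsilon$, with probability at least $1-\delta$. The constant $C$ is absolute.

Let $P_\theta$ be the projector on $\Psi_\theta$, and let $\|\cdot\|_{\rm HS}$ be the Hilbert--Schmidt norm. Take a net $\mathcal N\subset\Theta$ of mesh $1/(mn)$ with $\ln\#\mathcal N=O(\ell)$. Apply the theorem to $\lfloor m/\ell^2\rfloor$ trajectories and to the operators $(P_\vartheta-P_{\vartheta'})/\|P_\vartheta-P_{\vartheta'}\|_{\rm HS}$, for $\vartheta\ne\vartheta'$ in $\mathcal N$. We may take $\delta=e^{-\ell^2}$ and $\epsilon=C\ell^2/\sqrt m$. The event of failure contributes $o(\mathsf C_{m,n})$ to the risk, and we work on its complement.

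Let $\theta_0\in\mathcal N$ minimize the largest difference between its expectations and the estimates. A point $\vartheta\in\mathcal N$ nearest to $\theta$ has $\|P_\vartheta-P_\theta\|_{\rm HS}\le C/m$. Its largest difference, and hence that of $\theta_0$, is at most $\epsilon+C/m$. Using the operator attached to the pair $(\theta_0,\vartheta)$, we get $\|P_{\theta_0}-P_\theta\|_{\rm HS}\le C\ell^2/\sqrt m$.

Let $m'$ be the number of remaining trajectories. In the coordinates attached to $(\theta_0,m')$, Lemma \ref{lem:converse} gives $\theta=\theta(z)$ with $\|z\|\le C\ell^2\le\ell^3$. By \eqref{eq:window}, $|\theta_0-\theta^*|\le C\ell^2/\sqrt{mn}$.

We next compare the two base points. Moving from $\theta^*$ to $\theta_0$ changes $\sqrt{E(y,t)}$ by at most
$$C|\theta_0-\theta^*|\,|t|\le C\ell^2m^{-1/2}\sqrt{E(y,t)}.$$
So $m'Q$ at $\theta_0$ equals $1+O(\ell^{-2})$ times $mQ$ at $\theta^*$. The vector $t_k$ changes by $O(|\theta_0-\theta^*||k|)$, which is $o(|t_k|)$ when $0<mQ(k)\le5\ell$, by Lemma \ref{lem:lattice}(2). The terms with $mQ(k)>5\ell$ are negligible in both theta series, by Lemma \ref{lem:lattice}(3). Replacing $(\theta^*,m)$ by $(\theta_0,m')$ therefore preserves the condition $m\lambda_n\to\infty$ and multiplies $\mathsf C_{m,n}+\mathsf T_{m,n}$ by $1+o(1)$.

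From now on the base point is $\theta_0$, we write $m$ for $m'$, and $\|z\|\le\ell^3$.

\smallskip
\emph{Step 2: an auxiliary model.} In $L^2(\mathbb R^D)$, let $\chi_x(\xi)=(2/\pi)^{D/4}e^{-|\xi-x|^2}$ and $b_j=\xi_j+\frac12\partial_j$. These are coherent vectors and annihilation operators:
$$b_j\chi_x=x_j\chi_x,\qquad\langle\chi_x,\chi_{x'}\rangle=e^{-|x-x'|^2/2}.$$
The density $|\chi_x|^2$ is Gaussian, with mean $x$ and covariance $\frac14I$. Let $\Pi$ be the spectral projector of $\sum_jb_j^*b_j$ on $[0,\ell^7]$. On $\Ran\Pi$, a fixed monomial in $b,b^*$ has norm at most a power of $\ell$. In the state $\chi_x$, the operator $\sum_jb_j^*b_j$ has a Poisson law with mean $|x|^2\le\ell^6$. Hence $(1-\Pi)\chi_x$, and its image under any fixed monomial, are smaller than every power of $1/n$.

Let $K=\{k:mQ(k)\le\ell^6\}$ and $g_{kk'}=e^{-\frac m2Q(k-k')+i\omega(k,k')}$ for $k,k'\in K$. Fix an integer $N$. By Lemma \ref{lem:overlap} and Cauchy's estimates,
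$$e^{H_{kk'}(x,x')}=1+p_{kk'}(x,x')+O(n^{-N})\qquad\text{for }|x|,|x'|\le\ell^3.$$
Here $p_{kk'}$ is the Taylor polynomial of $e^{H_{kk'}}-1$ at $0$, and its coefficients are $O(\mu^{-1/4})$. Its degree can be taken independent of $n,k,k'$, because $\ell^3/L\le n^{-c}$.

Let $\hat p_{kk'}$ be obtained by replacing each monomial $x^\iota x'^{\iota'}$ by $(b^*)^\iota b^{\iota'}$. Then
$$\langle\chi_x,\hat p_{kk'}\chi_{x'}\rangle=p_{kk'}(x,x')\langle\chi_x,\chi_{x'}\rangle.$$
Define an operator $B$ on $\mathbb C^K\otimes\Ran\Pi$ by the blocks
$$B_{kk'}=g_{kk'}\,\Pi(1+\hat p_{kk'})\Pi.$$
It is self adjoint, since the kernel $\langle\Phi_z,\Phi_{z'}\rangle$ is Hermitian and Taylor truncation preserves this symmetry. For large $n$,
\begin{equation}\label{eq:blocks}
\|B_{kk'}-g_{kk'}\Pi\|\le n^{-c}|g_{kk'}|,\qquad\|(B-1)_{kk'}\|\le u(k-k'),
\end{equation}
where $u(0)=n^{-c}$ and $u(k)=2e^{-mQ(k)/2}$ for $k\ne0$. By Lemma \ref{lem:lattice}(3), $\|B-1\|\le\|u\|_1\to0$, and likewise $\|g-1\|\to0$. We may thus set
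$$\Phi'_z=B^{1/2}(\delta_k\otimes\Pi\chi_x)\in L^2(K\times\mathbb R^D).$$
By construction, $\langle\Phi'_z,\Phi'_{z'}\rangle=\langle\Phi_z,\Phi_{z'}\rangle+O(n^{-N})$.

\smallskip
\emph{Step 3: the measurement.} Choose $N_0$ such that $n^{-N_0}=o(\mathsf C_{m,n})$. For each $k\in K$, take a net of mesh $n^{-N_0}/\sqrt m$ in the ball $\{x:\|(k,x)\|\le\ell^3\}$. By \eqref{eq:count}, the total number of points is at most a power of $n$ that does not depend on $N$. For $N$ large enough, the Gram matrices of the $\Phi_z$ and of the $\Phi'_z$ on this net differ by at most $n^{-2N_0}$ in norm. Both families are $C\sqrt m$-Lipschitz in $x$. Lemma \ref{lem:gram} of the Appendix therefore gives a contraction $Y$ with
$$\|Y\Phi_z-\Phi'_z\|\le Cn^{-N_0}\qquad\text{for all }\|z\|\le\ell^3.$$

Let $\mathcal M$ be the measurement of the position $(k',\xi)$ on $L^2(K\times\mathbb R^D)$. We perform the POVM $Y^*\mathcal MY$, completed by the element $1-Y^*Y$. On the outcome $(k',\xi)$ we return the projection of $\theta(k',\xi)$ on $\Theta$. On the additional outcome we return $\theta_0$, and we do the same if Step 1 produces a point where the construction is not defined. This procedure does not use $\theta^*$.

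The loss is bounded, so the conditional risk is at most $Cn^{-N_0}+n^{-2}\sum_{k'\in K}I_{k'}$, where
$$I_{k'}=\int\big|t_{k'-k}+(mM)^{-1/2}(\xi-x)\big|^2\,|\Phi'_z(k',\xi)|^2\,d\xi.$$

\smallskip
\emph{Step 4: the risk.} Each $\Phi'_z(k',\cdot)$ lies in $\Ran\Pi$, where multiplication by $|\xi-x|$ has norm at most $C\ell^4$.

Consider first $k'=k$. By \eqref{eq:blocks}, $\|B-g\otimes\Pi\|=O(n^{-c})$, so the square roots differ by $O(n^{-c/2})$. Hence
$$\Phi'_z(k,\cdot)=(g^{1/2})_{kk}\Pi\chi_x+O(n^{-c/2}),$$
with an error in $\Ran\Pi$. Since $g_{kk}=1$, we have $0\le(g^{1/2})_{kk}\le1$. It follows that
$$I_k\le(1+o(1))\tfrac14\tr(mM)^{-1}=(1+o(1))\,n^2\mathsf C_{m,n}.$$

For $k'\ne k$, we have $Q(k'-k)\le4\ell^6/m\to0$, so $|t_{k'-k}|\ge c$ by Lemma \ref{lem:lattice}(2). As $\ell^4/\sqrt m\to0$,
$$I_{k'}\le(1+o(1))\,|t_{k'-k}|^2\,\|(B^{1/2})_{k'k}\|^2.$$
Let $s(j)=|t_j|e^{-mQ(j)/2}$ for $j\in\mathbb Z^r$. Then $\|s\|_2^2=4n^2\mathsf T_{m,n}$ and $|t_j|u(j)=2s(j)$. Expand $B^{1/2}=\sum_{p\ge0}\binom{1/2}p(B-1)^p$. The $(k',k)$ block of $(B-1)^p$ has norm at most the convolution power $u^{*p}(k'-k)$. The additivity of $j\mapsto t_j$ gives
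$$|t_j|\,u^{*p}(j)\le2p\,(u^{*(p-1)}*s)(j).$$
We use the first bound of \eqref{eq:blocks} for $p=1$, and Young's inequality for $p\ge2$. This yields
$$\Big(\sum_{k'}|t_{k'-k}|^2\|(B^{1/2})_{k'k}\|^2\Big)^{1/2}\le\Big(\frac{1+n^{-c}}2+\sum_{p\ge2}2p\|u\|_1^{p-1}\Big)\|s\|_2=\Big(\frac12+o(1)\Big)\|s\|_2.$$
Thus $\sum_{k'\ne k}I_{k'}\le(1+o(1))\,n^2\mathsf T_{m,n}$, which ends the proof.
\end{proof}

\subsection{Saturation threshold}

\begin{thm}[Threshold]\label{thm:threshold}
Assume \textbf{A}, \textbf{I}, \textbf{ND} and $\ln m=O(\ln n)$. Let $\epsilon>0$.
\begin{enumerate}
\item If $m\lambda_n\ge(1+\epsilon)\ln n$, then $\mathsf R_{m,n}\sim\mathsf C_{m,n}$.
\item If $m\lambda_n\le(\kappa-\epsilon)\ln n$, then $\mathsf R_{m,n}/\mathsf C_{m,n}\to\infty$.
\item Suppose that $\ln\lambda_n/\ln n$ converges. Then (2) holds with $1-\epsilon$ in place of $\kappa-\epsilon$. If moreover $m\lambda_n\sim\gamma\ln n$ with $0<\gamma<1$, then $\mathsf R_{m,n}/\mathsf C_{m,n}=n^{1-\gamma+o(1)}$.
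\end{enumerate}
\end{thm}
\begin{proof}
Item (1) follows from Theorem \ref{thm:risk} and Lemma \ref{lem:lattice}(3).

For (2), Proposition \ref{prop:pigeon} settles the values of $n$ for which $m\le n^{\kappa/2}$. For the others, put $m'=\max(m,\lceil\sqrt\ell/\lambda_n\rceil)$. Apply Theorem \ref{thm:risk} to $m'$, and keep only the term of a vector $k$ with $Q(k)=\lambda_n$. Since $|t_k|\ge c$ and $\mathsf R_{m,n}\ge\mathsf R_{m',n}$,
$$\mathsf R_{m,n}/\mathsf C_{m,n}\ge c\,m\,e^{-m'\lambda_n}.$$
If $m'>m$, this is at least $cn^{\kappa/2}e^{-\sqrt\ell}$. If $m'=m$, then $m\ge cn^\kappa$ and it is at least $cn^\epsilon$.

For (3), write $\lambda_n=n^{-\beta+o(1)}$, where $\beta\ge\kappa>0$. Let $k$ be as above, and let $n'=\lfloor n^{1-\delta}\rfloor$ with $0<\delta<1$. Evaluating the form $E$ for the length $n'$ at the point $(k,t_k)$ gives, for large $n$,
$$2\lambda_n\le\lambda_{n'}\le\lambda_n+C|t_k|^2/n'.$$
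As $\delta$ is arbitrary, $|t_k|^2\ge n^{1-o(1)}\lambda_n$. With Lemma \ref{lem:lattice}(3), we obtain for $m\lambda_n\ge1$
$$\mathsf T_{m,n}/\mathsf C_{m,n}=n^{1+o(1)}\,m\lambda_n\,e^{-m\lambda_n}.$$
Both claims now follow from Theorem \ref{thm:risk}, item (2) covering the range $m\lambda_n\le\kappa\ell/2$ in the first one.
\end{proof}

\section{Applications: the critical exponent}\label{sec:appl}

The order of $\lambda_n$ depends on how close integer vectors come to $\Ran A$. Replacing $U_\alpha(\theta)$ by $e^{i\theta\cdot v_\alpha}U_\alpha(\theta)$ adds $v_\alpha$ to $a_\alpha$. It changes neither $V$ nor the mixture of multinomials studied in \cite{BGP}. Every injective matrix $A$ at $\theta^*$ is thus compatible with the same law of the record.

\begin{thm}[Critical exponent]\label{thm:exponent}
Let $1\le D\le d-1$ and $\kappa=D/(d-1)$. Consider models satisfying \textbf{A}, \textbf{I} and \textbf{ND}, with $\ln m=O(\ln n)$.
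\begin{enumerate}
\item For every model and every interior point $\theta^*$, there is $c>0$ such that $\mathsf R_{m,n}/\mathsf C_{m,n}\to\infty$ whenever $m\le cn^\kappa\ln n$.
\item There are a model and a constant $C$ such that, at every interior point, $\mathsf R_{m,n}\sim\mathsf C_{m,n}$ whenever $m\ge Cn^\kappa\ln n$.
\item There is a set of $(d-1)\times D$ matrices, of full Lebesgue measure, with the following property. If $A(\theta^*)$ belongs to it, then $\lambda_n=n^{-\kappa+o(1)}$ and, for every $\epsilon>0$,
\begin{align*}
\mathsf R_{m,n}&\ge(1-o(1))\frac{\tr V^{-1}}{4mn}&&\text{if }m\to\infty\text{ and }m\le n^{\kappa-\epsilon},\\
\mathsf R_{m,n}&\sim\frac{\tr W^{-1}}{4mn^2}&&\text{if }m\ge n^{\kappa+\epsilon}.
\end{align*}
\end{enumerate}
\end{thm}
\begin{proof}
Item (1) follows from Theorem \ref{thm:threshold}(2) and $\lambda_n\le Cn^{-\kappa}$.

For the other items we need lower bounds on $\lambda_n$. If $D=r$, then $\lambda_n\asymp n^{-1}$ for every invertible $A$. Let $D<r$, and suppose that $\Ran A$ is the graph of a matrix $\Gamma:\mathbb R^D\to\mathbb R^{r-D}$ such that
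\begin{equation}\label{eq:dioph}
|\Gamma k'-k''|\ge c|k'|^{-s}\qquad\text{for all }k'\in\mathbb Z^D\setminus\{0\},\ k''\in\mathbb Z^{r-D}.
\end{equation}
By Lemma \ref{lem:lattice}(1), for $k\ne0$,
$$Q(k)\ge c\big(|k|^{-2s}+|k|^2/n\big)\ge cn^{-s/(s+1)}.$$
For $s=D/(r-D)$, the exponent $s/(s+1)$ equals $\kappa$. Matrices satisfying \eqref{eq:dioph} with this $s$ are called badly approximable, and they exist in all dimensions \cite{schmidt}.

We can therefore choose vectors $a_\alpha$ such that $A$ is injective and $\lambda_n\ge cn^{-\kappa}$. On $\Theta=[0,1]^D$, take
$$\psi_\alpha(\theta)=e^{ia_\alpha\cdot\theta}\bigotimes_{j=1}^D(\cos\theta_j,\sin\theta_j).$$
Here $V$ is the identity and the three assumptions hold. Theorem \ref{thm:threshold}(1) gives (2).

By the Borel--Cantelli lemma, almost every $\Gamma$ satisfies \eqref{eq:dioph} for each $s>D/(r-D)$, since $\sum_{k'\ne0}|k'|^{-s(r-D)}<\infty$. By Fubini's theorem, the range of almost every $A$ is the graph of such a matrix. Then $\lambda_n=n^{-\kappa+o(1)}$, and Lemma \ref{lem:lattice}(1) gives $\Lambda_n\le n^{-\kappa+o(1)}$. Proposition \ref{prop:lower}(1) and Theorem \ref{thm:threshold}(1) yield (3).
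\end{proof}

\noindent\textbf{Toy example:}
Take $d=8$, $D=1$ and $\Theta=[\pi/8,3\pi/8]$. Let the probe be a qubit in the state $\psi=(\sqrt p,\sqrt{1-p})$, where $\gamma_0=2\sqrt{p(1-p)}=0.674$. Let $U_\alpha(\theta)=\exp(i\theta f_\alpha\sigma_z/2)$, where $\sigma_z$ is the diagonal Pauli matrix and the $f_\alpha$ are real. Then
$$a_\alpha=\tfrac12(2p-1)f_\alpha,\qquad V=\tfrac14\gamma_0^2\,\mathbb E_qf^2.$$
Our assumptions hold when each $f_\alpha$ is close to $\alpha$. For Assumption \textbf{I}, the branch $\alpha=1$ suffices.

Suppose first that $f_\alpha=\alpha$. Reading each probe in one of four equatorial bases, chosen at random, gives the outcome probabilities of the toy model of \cite{BGP}. The integer points of $\Ran A$ are the multiples of $k=(\alpha-8)_\alpha$, and all other integer points stay at a distance at least $c$ from this line. The solution of $At=2\pi k$ has $t^2=16\pi^2/(1-\gamma_0^2)$, and $Q(k)=t^2VW/(nW+V)$. Hence $\lambda_n\sim t^2V/n$. By Theorem \ref{thm:threshold}, the threshold is sharp and lies at
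$$m=\frac{1-\gamma_0^2}{4\pi^2\gamma_0^2\,\mathbb E_q(\alpha^2)}\;n\ln n.$$

Now take $f_\alpha=\alpha+\epsilon\,2^{\alpha/7}$ for $\alpha\le6$, with $f_7=7$ and $f_8=8$, where $\epsilon\ne0$ is a small rational number. The numbers $f_8-f_\alpha$, $\alpha\le7$, form a basis of $\mathbb Q(2^{1/7})$ that contains $1$. If $1,x_1,\dots,x_j$ is a basis of a real number field, then $(x_1,\dots,x_j)$ is badly approximable \cite[Chapter V]{cassels}. So \eqref{eq:dioph} holds with $s=1/6$, after a permutation of the coordinates, and $\lambda_n\asymp n^{-1/7}$ with constants depending on $\epsilon$. An arbitrarily small change of the phase shifts thus lowers the order of the required number of trajectories from $n\ln n$ to $n^{1/7}\ln n$. By Theorem \ref{thm:exponent}(1), no one parameter model with eight pointer states that satisfies our assumptions has a smaller order.

\appendix
\section{Families of vectors with close Gram matrices}

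\begin{lemma}\label{lem:gram}
Let $(\Phi_i)$ and $(\Phi'_i)$ be finite families in two Hilbert spaces, with the same index set and with Gram matrices $G$ and $G'$. There is a contraction $Y$ such that $\|Y\Phi_i-\Phi'_i\|\le\|G-G'\|^{1/2}$ for all $i$.
\end{lemma}
\begin{proof}
The polar decompositions of the maps $\delta_i\mapsto\Phi_i$ and $\delta_i\mapsto\Phi'_i$ read $\Phi_i=Y_1G^{1/2}\delta_i$ and $\Phi'_i=Y_2G'^{1/2}\delta_i$, where $Y_1$ and $Y_2$ are partial isometries. For $Y=Y_2Y_1^*$ we get $Y\Phi_i-\Phi'_i=Y_2(G^{1/2}-G'^{1/2})\delta_i$. The claim follows from the standard inequality $\|G^{1/2}-G'^{1/2}\|\le\|G-G'\|^{1/2}$ for positive operators.
\end{proof}

\end{document}
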